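\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gtwo}{\mathrm{g}_2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Drift-Proof E-Processes and the Value of a Reference Sample\\
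for Anytime-Valid Location Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reference sample from the error law can narrow a confidence sequence for a
mean when the reference stays at one location. We let that location change
arbitrarily from each reading to the next. We construct a confidence sequence
with exact coverage under such drift, assuming only a bound on one moment of
order above two, and determine what the reference is still worth. The optimal
squared width constants are governed by estimators of location from a
\emph{single} observation. If the $N$ reference readings happen to be stable,
then for every error law the constants of the two endpoints after $n$
observations are $(n\sigma^2+NV_\pm)/(n+N)$, where $V_\pm$ is the least
variance of such an estimator whose bias has a prescribed sign. Under generic
bounded drift, with bounded errors and $N\gg n$, the constant is the Barankin
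bound, the least variance under zero bias. For a large class of laws this is
the inverse Fisher information, so a drifting reference is as good as knowing
the error law. For gamma and lognormal errors, in contrast, no valid method
improves the lower endpoint. Two readings per location restore full Fisher
efficiency. Each constant is matched, as the error level tends to zero, by a
lower bound over all confidence sets.
\end{abstract}

\section{Introduction}

Confidence sequences allow an analyst to inspect an interval after every
observation and still control the chance of ever being wrong. They are usually
obtained by inverting nonnegative supermartingales \citep{ville1939}. For the
mean of unbounded data, the quadratic envelope of \citet{catoni2012} gives such
sequences under a variance bound \citep{wang2023}. Under a bound on a moment of
order above two, the half-width can be brought down to
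$\sigma(2\log\log n/n)^{1/2}$ with the true standard deviation $\sigma$
\citep{ramdas2026}.

\citet{zabolotnii2026} showed that information on the shape of the error law
lowers this constant. Known skewness $\gamma_3$ and excess kurtosis $\gamma_4$,
together with the variance, replace $\sigma^2$ by $\sigma^2\gtwo$, where
$\gtwo=1-\gamma_3^2/(2+\gamma_4)$. The moments may also be calibrated on $N$
reference readings taken at one unknown location. That construction needs an
eighth-moment envelope, and its gain erodes at the rate $(n/N)^{1/2}$. Its
application to a gamma-ray detector raises a more basic difficulty: the
location of the detector output moved within minutes. A reference must be long
to be useful, and a long record is the one least likely to be stable.

We ask what a reference is worth when nothing is assumed about its location.
The stream and the reference are
\begin{equation}\label{eq:model}
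 X_t=m+\eps_t\quad(t\geq1),\qquad Y_i=\mu_i+\eps_i'\quad(i\leq N).
\end{equation}
All errors have the same unknown centered law, the target is $m$, and the
$\mu_i$ are arbitrary. Each reference reading thus has its own free parameter.
Taken alone, the reference cannot even exclude that all its variation is drift.
Taken with the stream, it can nevertheless be as informative as the error law
itself.

The answer is expressed through the bias $b_T(\mu)=\E T(\eps+\mu)-\mu$ of an
estimator $T$ based on one observation. Define
\begin{equation}\label{eq:V}
\begin{aligned}
 V_+&=\inf\{\Var T(\eps):T\text{ Lipschitz},\ b_T(0)=0,\ b_T\leq0\},\\
 V_-&=\inf\{\Var T(\eps):T\text{ Lipschitz},\ b_T(0)=0,\ b_T\geq0\},\\
 V_0&=\inf\{\Var T(\eps):T\text{ continuous},\ b_T\equiv0\},
\end{aligned}
\end{equation}
the last for bounded errors. We call $V_0$ the Barankin bound, after
\citet{barankin1949}. Let $I$ be the Fisher information for location, with
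$1/\infty=0$. One confidence sequence, exactly valid under all drifts
(Theorem~\ref{thm:valid}), has the following squared width constants in place
of $\sigma^2$.
\begin{enumerate}
\item If the reference happens not to drift, the constants of the upper and
lower endpoints are $(n\sigma^2+NV_\pm)/(n+N)$. This holds for every error law
and every positive limiting ratio $N/n$ (Theorem~\ref{thm:stable}).
\item If the errors and the drift are bounded, their Laplace transforms have no
common zero, and $N/n\to\infty$, the constant is $V_0$
(Theorem~\ref{thm:drift}). It is always below $\sigma^2$. It equals $1/I$ if,
for instance, the law has mass at least $cy^4$ within distance $y$ of each end
of its support (Corollary~\ref{cor:bounded}).
\item If the readings come in pairs that share a location, the drift is
bounded, and $N/n\to\infty$, the constant is $1/I$. This needs only a mild
condition on the error law, whose support may be unbounded
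(Theorem~\ref{thm:pairs}).
\end{enumerate}
Each theorem contains a matching lower bound, in the sense defined in
Section~\ref{sec:growth}.

Section~\ref{sec:related} places these results among earlier ones.
Section~\ref{sec:factor} constructs the confidence sequence.
Section~\ref{sec:growth} reduces upper and lower bounds on its width to a
question about local directions, and Section~\ref{sec:location} answers that
question in the three settings. Sections~\ref{sec:discussion}
and~\ref{sec:limits} give examples and state what is not proved.

\section{Relation to existing calibration and efficiency results}
\label{sec:related}

The closest work is \citet{zabolotnii2026}. From it we take the problem, the
use of Catoni's envelope as a normalized betting factor, and the idea of
profiling over a calibration region. Anytime-valid tests against a fixed
reference are also given by \citet{shaer2026} and \citet{kuang2026}. All three
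papers assume identically distributed reference observations. \citet{chen2026}
studies gains from a large auxiliary sample that is linked to the target by a
density ratio; here the link is convolution with an unknown law.

That Fisher efficiency can survive an unknown error law is classical for a
center of symmetry and for a two-sample shift \citep{stein1956,beran1974}; see
\citet{gupta2023} for a finite-sample version under symmetry. The $\mu_i$ are
incidental parameters in the sense of \citet{kiefer1956}, and our local
analysis follows the tangent-set method of semiparametric theory
\citep[Chapter~25]{vaart1998}.

The analytic ideas also have known sources. Zeros of transforms are a standard
tool for finding the convolution factors of a law \citep{linnik1977}, and
\citet{gassiat2022} use analytic transforms to deconvolve multivariate signals
with unknown noise. Lemma~\ref{lem:dual} is a variant of the characterization
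of generators by a maximum principle \citep{courrege1966}.
Lemma~\ref{lem:local} belongs to the theory of mean-periodic functions
\citep{schwartz1947}. Sharpness of Bhattacharyya bounds for unbiased estimation
in nonregular families, which reappears in Corollary~\ref{cor:bounded}, was
studied by \citet{akahira1986}. Theorem~\ref{thm:pairs} linearizes the
identification argument of \citet{kotlarski1967}; see \citet{evdokimov2012} for
its extension to vanishing characteristic functions. What we claim as new are
the width theorems under arbitrary drift, and in particular the appearance of
the one-observation quantities \eqref{eq:V} as large-sample efficiency bounds.

\section{Drift-proof quadratic-envelope e-processes}\label{sec:factor}

Fix $p\in(2,3]$ and $K<\infty$. Let $\cP$ be the class of laws $Q$ on $\R$
whose mean $m(Q)$ satisfies $\int|x-m(Q)|^p\,dQ\leq K$. In \eqref{eq:model} the
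error law $P\in\cP$ has mean zero. There is a filtration $(\cG_i)$ such that
$\mu_i$ is $\cG_{i-1}$-measurable, while $\eps_i'\sim P$ is $\cG_i$-measurable
and independent of $\cG_{i-1}$. The drift may therefore react to earlier
readings. The stream errors are i.i.d.\ with law $P$ and independent of
$\cG_N$.

In Section~\ref{sec:pairs} each $Y_i$ is a pair
$(\mu_i+\eps_{i1}',\mu_i+\eps_{i2}')$ with independent errors. To cover both
cases, let $k\in\{1,2\}$ be the number of readings per location, and let
$Q\oplus D$ be the law of $(\xi_j+Z)_{j\leq k}$ for independent $\xi_j\sim Q$
and $Z\sim D$. For $k=1$ this is $Q*D$. A \emph{candidate} is a pair $(Q,R)$
with $Q\in\cP$ and $R=Q\oplus D$ for some law $D$. Let $Q_0$ be the law of
$X_1$, let $D_N$ be the empirical law of the $\mu_i$, and put
$R_0=P\oplus D_N$. Translating $D_N$ by $-m$ shows that $(Q_0,R_0)$ is a
candidate.

Write $\nu u=\int u\,d\nu$ and $\hat\nu(t)=\int e^{it\cdot x}\,d\nu$. Let $w$
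be the equal mixture of the standard Cauchy law and a law that charges every
rational number. For a finite signed measure on $\R$ or $\R^2$, let $\|\nu\|_w$
be the norm of $\hat\nu$ in $L^2(w)$ or $L^2(w\otimes w)$. Then
\begin{equation}\label{eq:norm}
 |\hat\nu(t)|\leq C_t\|\nu\|_w\quad(t\text{ rational}),\qquad
 |\nu u|\leq\|u\|_{H^1}\|\nu\|_w .
\end{equation}
The second bound is for compactly supported Lipschitz $u$ on $\R$, with
$\|u\|_{H^1}^2=\int(|u|^2+|u'|^2)$. It follows from Fourier inversion and the
Cauchy--Schwarz inequality.

The bets come from a countable library. Let $\cL_0$ be the rational span of
$\cos tx$ and $\sin tx$, for rational $t$, and of the compactly supported
continuous piecewise linear functions with finitely many rational knots and
rational values there. Let $\cL$ be the rational span of $\cL_0$ and the
identity. Enumerate $\cL\times\cL_0$ as $(\psi_l,\chi_l)_{l\geq1}$; when $k=2$,
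$\chi_l$ acts on the first reading. The weights
$\pi_j=1/\log_2(j+1)-1/\log_2(j+2)$, $j\geq1$, sum to one and satisfy
$\log(1/\pi_j)\sim\log j$. With $q(u)=1+u+u^2/2\geq1/2$, define
\[
 M_n(Q,R)=\sum_{l,j\geq1}2^{-l}\pi_j
 \prod_{i\leq N}\frac{q(2^{-j}\chi_l(Y_i))}{R\,q(2^{-j}\chi_l)}
 \prod_{t\leq n}\frac{q(2^{-j}\psi_l(X_t))}{Q\,q(2^{-j}\psi_l)} .
\]
Let $F_n$ and $F^{\rm ref}$ be the empirical laws of $X_1,\ldots,X_n$ and of
the reference, and put $r(n,\beta)=\{8\log(2/\beta)/n\}^{1/2}$. A candidate is
\emph{retained} at time $n$ if
\begin{align}
 \max_{s\leq n}M_s(Q,R)&<3/\alpha,\label{eq:r1}\\
 \|F_{2^{j-1}}-Q\|_w&\leq r(2^{j-1},\alpha\pi_j/3)
   \quad\text{for all }j\geq1\text{ with }2^{j-1}\leq n,\label{eq:r2}\\
 \|F^{\rm ref}-R\|_w&\leq r(N,\alpha/3).\label{eq:r3}
\end{align}
The confidence sequence is
$C_n=\{m(Q):(Q,R)\text{ is retained at time }n\}$. All results below hold for
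its convex hull as well.

\begin{theorem}[Coverage under arbitrary drift]\label{thm:valid}
For every $N$, every centered $P\in\cP$ and every drift, there is an event of
probability at least $1-\alpha$ on which $m\in C_n$ for all $n$.
\end{theorem}

\begin{proof}
We show that $(Q_0,R_0)$ ever violates each condition with probability at most
$\alpha/3$. For $e=q(2^{-j}\chi_l)$, the number $R_0e$ is the arithmetic mean
of the $\E\{e(Y_i)\mid\cG_{i-1}\}$, so it is at least their geometric mean.
Hence
\[
 \E\prod_{i\leq N}\frac{e(Y_i)}{R_0e}
 \leq\E\prod_{i\leq N}\frac{e(Y_i)}{\E\{e(Y_i)\mid\cG_{i-1}\}}=1 .
\]
The stream factors have conditional mean one. Thus $M_n(Q_0,R_0)$, $n\geq0$, is
a nonnegative martingale with mean at most one, and Ville's inequality handles
\eqref{eq:r1}.

A Hilbert-space martingale with $n$ increments of norm at most $2$ exceeds $ny$
in norm with probability at most $2e^{-ny^2/8}$
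\citep[Theorem~3.5]{pinelis1994}. Both $n(F_n-Q_0)$ and $N(F^{\rm ref}-R_0)$
are such martingales for $\|\cdot\|_w$. This handles \eqref{eq:r3} and, by a
union bound over $j$, \eqref{eq:r2}.
\end{proof}

\section{Growth geometry}\label{sec:growth}

From now on $P$ is fixed, with variance $\sigma^2>0$ and $\E|\eps|^p<K$. Let
$n\to\infty$ with $N/n\to\lambda\in(0,\infty]$. The level $\alpha\leq1/2$ may
be fixed or may depend on $n$, subject to $\log(1/\alpha)=o(n)$. Put
\[
 \delta_n=\Bigl[\frac{2\{\log(1/\alpha)+\log\log n\}}{n}\Bigr]^{1/2},
 \qquad d_n=\Bigl\{\frac{2\log(1/\alpha)}{n}\Bigr\}^{1/2}.
\]
We say that constants $W_\pm$ are \emph{attained} if, for every such sequence
and every $\eta>0$,
\[
 C_n\subset\bigl[m-(\sqrt{W_-}+\eta)\delta_n,\ m+(\sqrt{W_+}+\eta)\delta_n\bigr]
\]
on events of probability tending to one. We call them \emph{lower bounds} if
the following holds whenever, in addition, $\alpha\to0$. Let $C_n'$ be any
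confidence sets based on the reference and $X_1,\ldots,X_n$, with coverage at
least $1-\alpha$ throughout the model of Section~\ref{sec:factor}. Then, for
every $\eta>0$ and with probability tending to one, $C_n'$ contains a point
above $m+(\sqrt{W_+}-\eta)d_n$ and a point below $m-(\sqrt{W_-}-\eta)d_n$.

The competitor $C_n'$ need only be valid at the single time $n$, and it may be
tailored to the true $P$. The scales $\delta_n$ and $d_n$ are equivalent when
$\log(1/\alpha)/\log\log n\to\infty$. Zero is trivially a lower bound, and so
is any limit of lower bounds.

Let $\cH$ be the real Hilbert space of centered functions in $L^2(P)$, and let
$x\in\cH$ denote the identity. Write $\varphi=\hat P$ and
$\hat h(t)=\E h(\eps)e^{it\eps}$. If $P$ has an absolutely continuous density
$f$, then $I=\int f'^2/f$; otherwise $I=\infty$. We shall use the fact that
\begin{equation}\label{eq:score}
 h\in\cH,\quad \hat h(t)\equiv ict\,\varphi(t)
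 \quad\Longrightarrow\quad \ip hx^2=\|h\|^2/I .
\end{equation}
Indeed, differentiation at zero gives $c=\ip hx$. The hypothesis says that
$hP=-cP'$ as distributions, so either $h=0$, or $I<\infty$ and $h=-cf'/f$.
Conversely, if $I<\infty$, the score $-f'/f$ satisfies the hypothesis with
$c=1$.

Say that laws $Q_n$ have \emph{direction} $h\in\cH$ if
$\|Q_n-P\|_w=O(\delta_n)$ and $(Q_n-P)u/\delta_n\to\E h(\eps)u(\eps)$ for every
$u\in C_c^1$ and every $u=e^{itx}$ with $t$ rational.

\begin{proposition}[Directions of retained candidates]\label{prop:dir}
Suppose that either $\lambda=\infty$, or $k=1$ and all $\mu_i$ equal a constant
$\mu$. There are events $\Omega_n$ of probability tending to one with the
following property. Along any subsequence, choose an outcome in $\Omega_n$ and
a candidate $(Q_n,R_n)$ retained at time $n$ for that outcome. Then, along a
further subsequence:
\begin{enumerate}
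\item[(a)] $Q_n$ translated by $-m$ has a direction $h$ with $\|h\|\leq1$, and
$\{m(Q_n)-m\}/\delta_n\to\ip hx$;
\item[(b)] if $\lambda=\infty$, then $\|R_n-P\oplus D_N\|_w=o(\delta_n)$;
\item[(c)] if $\lambda<\infty$, then $R_n$ translated by $-\mu$ has a direction
$g$, and $\|h\|^2+\lambda\|g\|^2\leq1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $n'$ be the largest power of two not exceeding $n$. Since
$n\delta_n^2\to\infty$, each of the countably many statistics
\[
 \frac{\|F_{n'}-Q_0\|_w}{\delta_n},\quad
 \frac{(F_n-Q_0)\psi}{\delta_n},\quad (F_n-Q_0)|\psi|^p,\quad
 \frac{\|F^{\rm ref}-R_0\|_w}{(n/N)^{1/2}\delta_n},\quad
 \frac{(F^{\rm ref}-R_0)\chi}{(n/N)^{1/2}\delta_n},
\]
with $\psi\in\cL$ and $\chi\in\cL_0$, tends to zero in probability. A diagonal
choice gives events $\Omega_n$ of probability tending to one on which each of
them tends to zero uniformly.

Conditions \eqref{eq:r2} and \eqref{eq:r3} now give
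$\|Q_n-Q_0\|_w=O(\delta_n)$ and $\|R_n-R_0\|_w=O\{(n/N)^{1/2}\delta_n\}$. This
proves (b). By \eqref{eq:norm}, $Q_n\to Q_0$ weakly. In $\cP$ the mean is
within $K^{1/p}$ of any median, so the $p$th moments of $Q_n$ are bounded. Each
$\psi\in\cL$ is continuous and grows at most linearly, so its mean and variance
under $Q_n$ converge to those under $Q_0$.

Choose $j$ with $a_n=2^{-j}\in(\delta_n/2,\delta_n]$, and pass to a subsequence
on which $a_n/\delta_n\to c\in[1/2,1]$. The derivative of $\log q(u)-u$ is
$-u^2/\{2q(u)\}$, of modulus at most $\min(u^2,2)$. Hence
$|\log q(u)-u|\leq2|u|^p$, and
\[
 \sum_{t\leq n}\log q(a_n\psi(X_t))=na_nQ_0\psi+o(n\delta_n^2).
\]
Also
\[
 \log Q_nq(a_n\psi)=a_nQ_n\psi+\tfrac12a_n^2\Var_{Q_0}\psi+o(\delta_n^2).
\]

Suppose first that $\lambda<\infty$. Then $R_0$ is fixed and $R_n\to R_0$
weakly, so the same expansions hold for the reference factors. Since
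$j=O(\log n)$, condition \eqref{eq:r1} bounds the logarithm of the product with
index $(l,j)$ by $\{1+o(1)\}n\delta_n^2/2$ for each fixed $l$. Therefore
\[
 \frac{a_n}{\delta_n}\cdot
 \frac{(Q_0-Q_n)\psi+(N/n)(R_0-R_n)\chi}{\delta_n}
 \leq\frac{1+c^2S(\psi,\chi)^2}{2}+o(1),
\]
where $S(\psi,\chi)^2=\Var_{Q_0}\psi+\lambda\Var_{R_0}\chi$. The pairs
$(\pm\psi,0)$ and $(0,\pm\chi)$ show that $(Q_n-Q_0)\psi$ and $(R_n-R_0)\chi$
are $O(\delta_n)$. Along a diagonal subsequence the limit
\[
 \Lambda(\psi,\chi)=\lim\{(Q_n-Q_0)\psi+\lambda(R_n-R_0)\chi\}/\delta_n
\]
thus exists on $\cL\times\cL_0$. It is linear over the rationals, and
$c|\Lambda|\leq(1+c^2S^2)/2$. Applying this to all rational multiples of a pair
gives $|\Lambda|\leq S$. So $\Lambda$ extends by continuity to a closed real
subspace, and the Riesz theorem gives centered $h$ and $g$ with
\[
 \Lambda(\psi,\chi)=Q_0(h\psi)+\lambda R_0(g\chi),\qquad
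 Q_0h^2+\lambda R_0g^2\leq1 .
\]
The piecewise linear members of $\cL_0$ are dense in $H^1$, so \eqref{eq:norm}
extends the convergence to $C_c^1$. Translation gives (a) and (c). If
$\lambda=\infty$, use the same argument with $\chi=0$.
\end{proof}

Arguing by contradiction along a subsequence, we see that $W_\pm$ are attained
once $\pm\ip hx\leq\sqrt{W_\pm}$ for every direction $h$ that arises in
Proposition~\ref{prop:dir}. Translating either member of a candidate gives
another candidate, so we take $m=0$ in the proofs below.

For lower bounds we need alternatives that are hard to detect. Say that laws
$Q_s$, $s\downarrow0$, have \emph{cost at most $c$} relative to a law $Q$ if
$Q\ll Q_s$ and $y_s=dQ/dQ_s-1$ satisfies
\begin{equation}\label{eq:cost}
 \limsup_{s\downarrow0}s^{-2}\!\int y_s^2\,dQ_s\leq c,\qquad
 s^{-2}\!\int_{|y_s|>\eta}y_s^2\,dQ_s\to0\quad\text{for all }\eta>0 .
\end{equation}
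For example, if $dQ_s/dQ=1+sh+O(s^2)$ uniformly and $h$ is bounded, the cost is
at most $Qh^2$. By an i.i.d.\ drift we mean i.i.d.\ $\mu_i$ that are
independent of the errors; a constant drift is a special case.

\begin{lemma}[Change of measure]\label{lem:lower}
Let $\lambda<\infty$, let $m=0$, and let the drift be i.i.d., so that the $Y_i$
are i.i.d.\ with some law $R$. Let $(Q_s,R_s)$ be candidates with
$m(Q_s)=as+o(s)$, $a\neq0$. Suppose $Q_s$ has cost at most $c_1>0$ relative to
$P$, and $R_s$ has cost at most $c_2$ relative to $R$. Then
$a^2/(c_1+\lambda c_2)$ is a lower bound on the side given by the sign of $a$.
\end{lemma}

\begin{proof}
The function $(1+y)\log(1+y)-y$ lies between $0$ and $y^2$, and it equals
$y^2/2+O(|y|^3)$ near zero. Also $(1+y)\log^2(1+y)\leq y^2$. Under
\eqref{eq:cost}, $\log(dQ/dQ_s)$ therefore has $Q$-mean at most $cs^2/2+o(s^2)$
and second moment $O(s^2)$.

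Put $\ell=\log(1/\alpha)$, fix $\theta\in(0,1)$, and take
$s=\theta d_n/(c_1+\lambda c_2)^{1/2}$. An i.i.d.\ stream from $Q_s$ with an
i.i.d.\ reference from $R_s$ belongs to the model. Under the truth, the
log-likelihood ratio of the truth to this alternative has mean at most
$\{\theta^2+o(1)\}\ell$ and variance $O(\ell)$. It is thus at most $\theta\ell$
with probability tending to one. Hence the true probability that
$m(Q_s)\notin C_n'$ is at most $o(1)+e^{\theta\ell}\alpha\to0$. Let
$\theta\uparrow1$.
\end{proof}

For all alternatives used below, the central $p$th moment of $Q_s$ tends to
$\E|\eps|^p<K$, so $Q_s\in\cP$ for small $s$.

\section{Shape-adaptive location inference under drift}\label{sec:location}

\subsection{A reference that happens to be stable}\label{sec:stable}

Here the reference does not move, but the procedure must remain valid in case
it did.

\begin{theorem}[Exact width law]\label{thm:stable}
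Let $k=1$, let $V_\pm$ be as in \eqref{eq:V}, and put
\[
 W_\pm=\frac{\sigma^2+\lambda V_\pm}{1+\lambda},
\]
with $W_\pm=V_\pm$ when $\lambda=\infty$. If the $\mu_i$ are constant, then
$W_\pm$ are attained for every $\lambda\in(0,\infty]$. For every
$\lambda<\infty$ they are lower bounds, under a constant drift and under any
other i.i.d.\ drift.
\end{theorem}

The perturbations of $P$ that drift can conceal are those that split off a
small convolution factor. Call $\Psi$ a \emph{L\'evy exponent} if it is the
continuous logarithm, vanishing at zero, of an infinitely divisible
characteristic function. Then $\re\Psi\leq0$. Define
\begin{align*}
 \cK&=\{h\in\cH:\hat h=-\Psi\varphi\text{ for some L\'evy exponent }\Psi\},\\
 \cU&=\{u\text{ Lipschitz}:\E u(\eps)=0,\ \E u(\eps+\mu)\geq0
        \text{ for all }\mu\}.
\end{align*}
Writing $T=x\mp u$ in \eqref{eq:V} gives $V_\pm=\dist(\pm x,\cU)^2$ in $\cH$.

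For $h\in\cK$, let $Z_s$ be the L\'evy process with exponent $\Psi$, evaluated
at an independent exponential time of mean $s$. Its law $G_s$ has transform
$1/(1-s\Psi)$, while $\varphi+s\hat h=\varphi(1-s\Psi)$. This gives an exact
factorization, as signed measures:
\begin{equation}\label{eq:factor}
 P=\{(1+sh)P\}*G_s .
\end{equation}

\begin{lemma}[Compactness of exponents]\label{lem:levy}
Let $\Psi_n$ be L\'evy exponents such that $\Psi_n(t_1)$ is bounded for some
$t_1\neq0$ and
$\lim_{\tau\downarrow0}\limsup_n\tau^{-1}\int_{-\tau}^\tau|\re\Psi_n|=0$. Then
a subsequence converges pointwise to a L\'evy exponent.
\end{lemma}

\begin{proof}
The symmetrized laws have characteristic functions $e^{2\re\Psi_n}$, and
$1-e^{2\re\Psi_n}\leq2|\re\Psi_n|$. By the truncation inequality they are
tight. Hence the laws with exponents $\Psi_n(t)-ic_nt$ are tight when $c_n$ is
a median of the $n$th law. Weak limits of infinitely divisible laws are
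infinitely divisible, and the exponents converge
\citep[Lemmas~7.7 and~7.8]{sato1999}. So $\Psi_n(t)-ic_nt$ converges to a
L\'evy exponent along a subsequence. Taking $t=t_1$ shows that $c_n$ is bounded
there, and we pass to a subsequence on which it converges.
\end{proof}

\begin{lemma}[Duality]\label{lem:dual}
$\cK=\{h\in\cH:\ip hu\leq0\text{ for all }u\in\cU\}$.
\end{lemma}

\begin{proof}
Let $h\in\cK$. Since $\E|h(\eps)||\eps|^{p/2}<\infty$, we have
$\hat h(t)=it\ip hx+O(|t|^{p/2})$, and $\varphi(t)=1+O(t^2)$. Near zero,
therefore, $|\Psi|=O(|t|)$ and $|\re\Psi|=O(|t|^{p/2})$. Moreover
$0\leq1-\re\hat G_s\leq\min(2,\,s|\re\Psi|+s^2|\Psi|^2)$. As $p/2>1$, dominated
convergence gives
\[
 \E|Z_s|=\frac1\pi\int\frac{1-\re\hat G_s(t)}{t^2}\,dt\to0 .
\]
For $u\in\cU$, \eqref{eq:factor} yields
$0=\E\{1+sh(\eps)\}u(\eps+Z_s)\geq s\,\E h(\eps)u(\eps+Z_s)$. Divide by $s$ and
let $s\downarrow0$. Since $u$ is Lipschitz, $\ip hu\leq0$.

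Conversely, suppose $\ip hu\leq0$ on $\cU$, and fix $\tau>0$. We claim that
$-\hat h$ lies in the uniform closure on $[-\tau,\tau]$ of the convex cone
generated by the functions $\varphi(t)(e^{it\mu}-1)$, $\mu\in\R$. Otherwise the
Hahn--Banach theorem gives a complex measure $\nu$ on $[-\tau,\tau]$ with
\[
 \re\int\varphi(t)(e^{it\mu}-1)\,d\nu(t)\geq0\ \text{ for all }\mu,
 \qquad \re\int\hat h\,d\nu>0 .
\]
Then $u(x)=\re\int\{e^{itx}-\varphi(t)\}\,d\nu(t)$ belongs to $\cU$ and has
$\ip hu>0$, a contradiction. Hence there are compound Poisson exponents
$\Psi_n$ with $\varphi\Psi_n\to-\hat h$ locally uniformly. Near zero they
converge uniformly to $-\hat h/\varphi$, which is continuous and vanishes at
zero. Lemma~\ref{lem:levy} gives $h\in\cK$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
We treat the upper endpoint; for the lower one replace $x$ by $-x$. By
Lemma~\ref{lem:dual}, $\cK$ is the polar of the convex cone $\cU$. Projection
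onto $\overline{\cU}$ therefore gives
\[
 x=\kappa+u^*,\qquad \kappa\in\cK,\quad u^*\in\overline{\cU},\quad
 \ip\kappa{u^*}=0,\quad\|\kappa\|^2=V_+ .
\]
In particular $W_+=\|\kappa\|^2+\|u^*\|^2/(1+\lambda)$.

\emph{Attainment.} After translation, let $Q_n$ and $R_n=Q_n*D_n'$ have the
directions $h$ and $g$ of Proposition~\ref{prop:dir}, with $g=0$ if
$\lambda=\infty$. The function $\Psi_n=(\hat D_n'-1)/\delta_n$ is a compound
Poisson exponent, and
\begin{equation}\label{eq:psin}
 \hat Q_n\Psi_n=\frac{\hat R_n-\varphi}{\delta_n}
               -\frac{\hat Q_n-\varphi}{\delta_n}.
\end{equation}
The right side tends to $\hat g-\hat h$ at every rational point. It is bounded
in $L^2(dt/(1+t^2))$, and its integrals against Fourier transforms of $C_c^1$
functions converge to those of $\hat g-\hat h$. As $C_c^1$ is dense in $H^1$,
it converges to $\hat g-\hat h$ weakly in that space.

On a small interval around zero, $\hat Q_n\to\varphi$ uniformly and
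$|\varphi|\geq1/2$. There $\Psi_n\to(\hat g-\hat h)/\varphi$, both weakly in
$L^2$ and at rational points. The limit is continuous and vanishes at zero, and
$|\re\Psi_n|=-\re\Psi_n$. So Lemma~\ref{lem:levy} applies and gives a limiting
exponent $\Psi$. By \eqref{eq:psin}, $\varphi\Psi=\hat g-\hat h$ at rational
points, hence everywhere. Thus $h-g\in\cK$ and $\ip{h-g}{u^*}\leq0$.

If $\lambda=\infty$, this gives $\ip hx\leq\ip h\kappa\leq\sqrt{V_+}$.
Otherwise put $\theta=\lambda/(1+\lambda)$. By Proposition~\ref{prop:dir}(c),
\[
 \ip hx\leq\ip h{x-\theta u^*}+\theta\ip g{u^*}
 \leq\bigl(\|x-\theta u^*\|^2+\theta^2\|u^*\|^2/\lambda\bigr)^{1/2}
 =\sqrt{W_+}.
\]

\emph{Lower bound.} Let $D$ be the law of the drift and $R=P*D$. Let $G_s$ be
the law in \eqref{eq:factor} for $\kappa$. For bounded $h\in\cH$ take
$Q_s=(1+sh)P$ and $R_s=Q_s*G_s*D$. Then $m(Q_s)=s\ip hx$, and $Q_s$ has cost at
most $\|h\|^2$. Let $Y=\xi+Z_s+\mu$ with independent $\xi\sim Q_s$,
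$Z_s\sim G_s$ and $\mu\sim D$. By \eqref{eq:factor},
$R=\{(1+s\kappa)P\}*G_s*D$, so $R\ll R_s$ and
\[
 y_s=\frac{dR}{dR_s}(Y)-1
    =s\,\E\Bigl\{\frac{\kappa-h}{1+sh}(\xi)\Bigm|Y\Bigr\}.
\]
Jensen's inequality gives the first part of \eqref{eq:cost} with
$c=\|\kappa-h\|^2$. For the second, split $\kappa-h$ into a bounded function
and a remainder of norm at most $\beta$. The bounded function contributes
$O(s)$ to $y_s$. On $\{|y_s|>\eta\}$ and for small $s$, the remainder thus
contributes at least $|y_s|/2$ in modulus. The limit superior of the second
expression in \eqref{eq:cost} is therefore at most $4\beta^2$, and $\beta$ is
arbitrary.

By Lemma~\ref{lem:lower}, $\ip hx^2/(\|h\|^2+\lambda\|h-\kappa\|^2)$ is a lower
bound when $\ip hx>0$. Let $h\to\kappa+u^*/(1+\lambda)$ in $\cH$. Then $\ip hx$
and the denominator both tend to $W_+$.
\end{proof}

\begin{corollary}[The two endpoints differ]\label{cor:sides}
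\leavevmode
\begin{enumerate}
\item[(a)] Always $1/I\leq V_\pm\leq\sigma^2$.
\item[(b)] If $\E\eps^4<\infty$ and $\gamma_3>0$, then $V_+\leq\sigma^2\gtwo$.
\item[(c)] If $P$ is infinitely divisible and its support is bounded below,
then $V_-=\sigma^2$.
\item[(d)] For centered gamma errors with shape $a$ and unit scale, $V_-=a$ and
$V_+=\max(a-2,0)$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:dual}, $\sqrt{V_\pm}$ is the maximum of $\pm\ip hx$ over
$h\in\cK$ with $\|h\|\leq1$. If $I<\infty$, both signs of the score belong to
$\cK$, with $\Psi(t)=\mp it$. This proves (a). In (c),
$\log\varphi(t)=\int_0^\infty(e^{ity}-1-ity)\,\nu(dy)$ with
$\int y\,\nu(dy)<\infty$ \citep[Section~24]{sato1999}. For $h=-x$,
\[
 \hat h=i\varphi'=-\varphi\int_0^\infty(e^{ity}-1)\,y\,\nu(dy),
\]
so $-x\in\cK$.

If $S$ is concave, Lipschitz and $C^1$ with $\E S'(\eps)>0$, then
$T=\{S-\E S(\eps)\}/\E S'(\eps)$ has nonpositive bias by the tangent
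inequality. Hence $V_+\leq\Var S(\eps)/\{\E S'(\eps)\}^2$. For (b), take
$S(x)=x-cx^2$ with $c=\E\eps^3/\Var(\eps^2)$, continue it by its tangents
outside $[-M,M]$, and let $M\to\infty$. For (d), write $\xi=\eps+a$, and take
the function $-1/\xi$, continued by its tangent below $\xi=\eta$. If $a>2$, the
ratio tends to $\Var(\xi^{-1})/(\E\xi^{-2})^2=a-2=1/I$ as $\eta\downarrow0$. If
$a\leq2$, then $S^2\leq4S'$ on $\{\xi>0\}$ and $\E S'\to\infty$, so the ratio
tends to zero.
\end{proof}

Part (c) covers the lognormal law \citep{thorin1977}. For such errors, no
method that is valid under drift improves the constant of the lower endpoint at
any finite ratio $N/n$.

\subsection{A reference that drifts}\label{sec:drift}

In this subsection $k=1$ and $P$ has compact support. Put
$L(z)=\E e^{z\eps}$ and $L_h(z)=\E h(\eps)e^{z\eps}$ for complex $z$. If
$L(z)=0$, then $\E e^{z(\eps+\mu)}=0$ for every $\mu$. Each zero of $L$ is thus
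a moment condition that drift cannot disturb. The reference locates these zeros
precisely, mixed with the zeros contributed by the drift. The stream is needed
only to tell which zeros are which.

Call the drift \emph{bounded} if $|\mu_i|\leq M$ for a fixed $M$, which the
procedure does not know. Call it \emph{nonresonant} if for each zero $z$ of $L$
there is $c_z>0$ such that $|N^{-1}\sum_ie^{z\mu_i}|\geq c_z$ with probability
tending to one. A bounded i.i.d.\ drift is nonresonant exactly when its Laplace
transform has no zero in common with $L$. All but countably many rescalings of
any bounded i.i.d.\ drift have this property.

\begin{theorem}[The Barankin bound as an efficiency bound]\label{thm:drift}
Let $P$ have compact support.
\begin{enumerate}
\item[(i)] If the drift is bounded and nonresonant, then $W_\pm=V_0$ is
attained for $\lambda=\infty$.
\item[(ii)] If the drift is i.i.d.\ with a lower semicontinuous density, then
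$W_\pm=V_0$ is a lower bound for every $\lambda<\infty$.
\end{enumerate}
\end{theorem}

When both parts apply, $V_0$ is reached as soon as $N/n$ diverges, however
slowly, and no finite ratio permits a smaller constant. The constant does not
depend on the law or the size of the drift.

The relevant directions now form a subspace,
\[
 \cN=\{h\in\cH:L_h/L\text{ is entire}\}.
\]
It is the orthogonal complement in $\cH$ of the space $\cE$ spanned by the real
and imaginary parts of $x^je^{zx}$, where $z$ is a zero of $L$ and $j$ is less
than its multiplicity. Appendix~\ref{app:local} proves the following lemma.

\begin{lemma}[Locality]\label{lem:local}
Let $h\in\cN$. Then $L_h/L$ has exponential type zero. If $u$ is a compactly
supported, Lebesgue integrable Borel function and $\E u(\eps+\mu)=0$ for almost
every $\mu$ in an open interval, then $\E h(\eps)u(\eps+\mu)=0$ for almost
every $\mu$ in that interval.
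\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:drift}]
Let $\Pi$ be the orthogonal projection onto $\cN$. We first show that
\begin{equation}\label{eq:V0}
 V_0=\|\Pi x\|^2 .
\end{equation}
Since $\E(\eps+\mu)^je^{z(\eps+\mu)}=\partial_z^j\{e^{z\mu}L(z)\}$, the
estimator $x-u$ is unbiased for every $u\in\cE$. Hence
$V_0\leq\dist(x,\cE)^2=\|\Pi x\|^2$. Conversely, let $T$ be continuous and
unbiased, and let $h\in\cN$. Apply Lemma~\ref{lem:local} on $(-1,1)$ to $x-T$,
restricted to a large compact interval. Continuity at $\mu=0$ gives
$\ip h{x-T}=0$. So $\Pi T=\Pi x$ and $\|T\|\geq\|\Pi x\|$.

\emph{Attainment.} Shrink $\Omega_n$ diagonally so that each nonresonance
inequality holds on it for all large $n$. Let $Q_n$, $R_n=Q_n*D_n'$ and $h$ be
as in Proposition~\ref{prop:dir}. By \eqref{eq:V0} it suffices to show
$h\in\cN$.

The candidates need not have bounded support, so we first truncate them. Choose
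$M$ so that $[-M,M]$ supports $P$ and all $D_N$. Proposition~\ref{prop:dir}(b)
and \eqref{eq:norm}, applied to a cutoff function, give
$R_n(|y|>2M+1)=o(\delta_n)$. Now
\begin{align*}
 Q_n(|y|\leq M+1)\,D_n'(|y|>3M+2)&\leq R_n(|y|>2M+1),\\
 Q_n(|y|>5M+3)\,D_n'(|y|\leq3M+2)&\leq R_n(|y|>2M+1),
\end{align*}
and $Q_n(|y|\leq M+1)\to1$. So both $Q_n$ and $D_n'$ have mass $o(\delta_n)$
outside $[-M',M']$, where $M'=5M+3$. Let $A_n$ and $B_n$ be the Laplace
transforms of their restrictions to that interval, and let $B_n^0$ be the
Laplace transform of $D_N$.

Fix $\zeta\in C_c^1$ equal to one on $[-2M',2M']$, and integrate
$e^{zx}\zeta(x)$ against $Q_n-P$ and $R_n-P*D_N$. This gives
\[
 (A_n-L)/\delta_n\to L_h,\qquad A_nB_n=LB_n^0+o(\delta_n).
\]
Both hold locally uniformly in $z$, by \eqref{eq:norm} and Vitali's theorem. By
Montel's theorem we may assume that $B_n$ and $B_n^0$ converge locally
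uniformly. The second relation shows that they have the same limit $B$.
Rearranging it gives
\[
 L\,\frac{B_n^0-B_n}{\delta_n}
 =\frac{A_n-L}{\delta_n}\,B_n+o(1)\longrightarrow L_hB
\]
locally uniformly. At each zero $z$ of $L$, the left side vanishes to at least
the multiplicity of $z$, and hence so does $L_hB$. Nonresonance gives
$B(z)\neq0$. Therefore $h\in\cN$.

\emph{Lower bound.} Let the drift law $D$ have lower semicontinuous density
$d$, so that $J=\{d>0\}$ is open. Let $Y=\eps+\mu$ have law $R$, and fix
$h\in\cN$. We claim that
\begin{equation}\label{eq:invisible}
 \inf_{g\text{ bounded}}\E\bigl[\E\{h(\eps)+g(\mu)\mid Y\}^2\bigr]=0 .
\end{equation}
It suffices to show that $\E h(\eps)u(Y)=0$ for every $u\in L^2(R)$ with
$\E g(\mu)u(Y)=0$ for all bounded $g$. Such a $u$ satisfies $\E u(\eps+v)=0$
for almost every $v\in J$.

Let $J'\subset J$ be a compact interval and put $S=\supp P+J'$. The density
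$y\mapsto\E d(y-\eps)$ of $R$ is lower semicontinuous by Fatou's lemma, and it
is positive on the compact set $S$. It is therefore bounded away from zero on
$S$, so $u\mathbf 1_S$ is Lebesgue integrable. For $v\in J'$ we have
$\eps+v\in S$ almost surely. Lemma~\ref{lem:local} thus gives
$\E h(\eps)u(\eps+v)=0$ for almost every $v\in J'$, hence for almost every
$v\in J$. Since $h(\eps)u(Y)$ is integrable, integration over $D$ proves
\eqref{eq:invisible}. Centering $g$ does not increase the expectation in
\eqref{eq:invisible}.

Assume $V_0>0$ and take $h=\pm\Pi x/\|\Pi x\|$. For bounded $h'\in\cH$ and
bounded $D$-centered $g$, put $Q_s=(1+sh')P$ and $R_s=Q_s*\{(1+sg)D\}$. Then
\[
 \frac{dR_s}{dR}=1+s\,\E\{h'(\eps)+g(\mu)\mid Y\}
                  +s^2\,\E\{h'(\eps)g(\mu)\mid Y\}.
\]
By \eqref{eq:invisible}, the cost of $R_s$ is arbitrarily small for $h'$ close
to $h$ and suitable $g$. Lemma~\ref{lem:lower} and $\ip hx=\pm\sqrt{V_0}$
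complete the proof.
\end{proof}

Nonresonance cannot be dropped. If the drift is i.i.d.\ with law $P$, take
$g=-h'$ in the last display. The linear term then vanishes for every $h'$, so
$\sigma^2$ is a lower bound for every $\lambda<\infty$.

\begin{corollary}[Fisher efficiency despite drift]\label{cor:bounded}
For every compactly supported $P$, $1/I\leq V_0<\sigma^2$. Let $[l,r]$ be the
convex hull of the support. Suppose that, for some $a,b,c>0$ and all small
$y>0$,
\[
 P([l,l+y])\geq cy^a,\qquad P([r-y,r])\geq cy^b .
\]
If $\min(a,b)\leq4$, then $V_0=1/I$. For the centered Beta$(a,b)$ law with
density $f$ and any $a,b>0$, $\cN$ is spanned by the $f^{(j)}/f$ with
$1\leq j<\min(a,b)/2$. Thus $V_0$ is the Bhattacharyya bound built from these
functions, and is zero if there are none.
\end{corollary}

\begin{proof}
If $I<\infty$, the score lies in $\cN$, so $V_0\geq1/I$. If $V_0=\sigma^2$,
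then $x\in\cN$, so $L'/L$ is entire and $L$ has no zeros. By Hadamard's theorem
$L$ is then an exponential, which contradicts $\sigma^2>0$.

Let $h\in\cN$ and $A=L_h/L$. For real $z\to\infty$, the function
$F(z)=\E e^{z(\eps-r)}$ is at least $ce^{-1}z^{-b}$. The Cauchy--Schwarz
inequality gives
\[
 |A(z)|^2\leq\E\{h(\eps)^2e^{z(\eps-r)}\}/F(z)=o(z^b).
\]
Here the numerator tends to zero unless $r$ is an atom, and in that case $F$ is
bounded below. Likewise $|A(-z)|^2=o(z^a)$. An entire function of exponential
type zero with polynomial growth on a line is a polynomial, by the
Phragm\'en--Lindel\"of principle. So $A$ is a polynomial of degree less than
$\min(a,b)/2$, and $A(0)=0$.

If $\min(a,b)\leq4$, then $A$ is a multiple of $z$, and \eqref{eq:score} with
\eqref{eq:V0} gives $V_0\leq1/I$. For the beta law and $1\leq j<\min(a,b)/2$,
the function $f^{(j)}/f$ belongs to $\cH$, and integration by parts gives
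$A(z)=(-z)^j$. These functions therefore span $\cN$.
\end{proof}

\subsection{Two readings per location}\label{sec:pairs}

Corollary~\ref{cor:sides}(c) shows that some stability is needed for common
unbounded laws. Stability over two readings is enough.

\begin{theorem}[Paired reference]\label{thm:pairs}
Let $k=2$. Suppose that $\varphi$ has no real zero, or that
$\E e^{\theta\eps}<\infty$ for some real $\theta\neq0$. Under any bounded
drift, $W_\pm=1/I$ is attained for $\lambda=\infty$. Under any i.i.d.\ drift,
it is a lower bound for every $\lambda<\infty$.
\end{theorem}

\begin{proof}
\emph{Attainment.} Let $Q_n$, $R_n=Q_n\oplus D_n'$ and $h$ be as in
Proposition~\ref{prop:dir}. Evaluate part (b) at the rational points $(s,t)$
and $(s+t,0)$:
\begin{align*}
 \hat Q_n(s)\hat Q_n(t)\hat D_n'(s+t)
   &=\varphi(s)\varphi(t)\hat D_N(s+t)+o(\delta_n),\\
 \hat Q_n(s+t)\hat D_n'(s+t)&=\varphi(s+t)\hat D_N(s+t)+o(\delta_n).
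\end{align*}
Cross-multiplication eliminates $\hat D_n'$. If $|s+t|\leq1/M$, then
$|\hat D_N(s+t)|\geq\cos1$, so
\[
 \varphi(s)\varphi(t)\hat Q_n(s+t)-\varphi(s+t)\hat Q_n(s)\hat Q_n(t)
 =o(\delta_n).
\]
Divide by $\delta_n$ and pass to the limit. By continuity, for all real $s,t$
with $|s+t|\leq1/M$,
\[
 \varphi(s)\varphi(t)\hat h(s+t)
 =\varphi(s+t)\{\hat h(s)\varphi(t)+\varphi(s)\hat h(t)\}.
\]
Near zero, $A=\hat h/\varphi$ is therefore continuous and additive, so
$A(t)=ict$ there, with $c=\ip hx$.

If $\varphi$ has no zero, the identity gives $A(-s)=-A(s)$ and then
$A(s+v)-A(s)=icv$ for all $s$ and all $v$ in a fixed neighborhood of zero.
Hence $A(t)=ict$ everywhere. Under the exponential moment condition,
$\hat h(t)-ict\varphi(t)$ extends holomorphically to a strip on one side of the
real axis and is continuous up to that axis. It vanishes on a real interval, so
it vanishes identically by Schwarz reflection. In both cases \eqref{eq:score}
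gives $\ip hx^2\leq1/I$.

\emph{Lower bound.} We may assume $I<\infty$. Put $f_j=f(\cdot-js)$. Let $Q_s$
have density $(f_0+f_1+f_2)/3$, so that $m(Q_s)=s$. Its centered version $P_s$
has density $(f_{-1}+f_0+f_1)/3$. For either mixture density $\bar f$, with
$y_s=f/\bar f-1$,
\[
 -\frac{y_s\sqrt{\bar f}}{s}
 =\frac13\sum_j\frac{\sqrt{f_j}-\sqrt f}{s}\cdot
               \frac{\sqrt{f_j}+\sqrt f}{\sqrt{\bar f}} .
\]
Since $\sqrt f\in H^1$, the first factor converges in $L^2(dx)$ to
$-j(\sqrt f)'$, which vanishes almost everywhere off $\{f>0\}$. The second
factor is bounded and tends to $2$ on $\{f>0\}$, where also $y_s\to0$. The left
side thus converges in $L^2(dx)$, to $-f'/\sqrt f$ for $Q_s$ and to zero for
$P_s$. It follows that $Q_s$ has cost at most $I$ and $P_s$ has cost zero.

Cost zero means that the $\chi^2$ divergence is $o(s^2)$. This is preserved
under forming pairs and adding the drift $D$. So $R_s=P_s\oplus D$ has cost
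zero relative to $P\oplus D$. The pair $(Q_s,R_s)$ is a candidate, and
Lemma~\ref{lem:lower} gives $1/I$ on the upper side. Replace $s$ by $-s$ for
the lower side.
\end{proof}

The hypothesis holds for every law whose support is bounded on one side. This
includes gamma, lognormal, zero-inflated lognormal and Pareto errors in $\cP$.

\section{Discussion}\label{sec:discussion}

The three constants are ordered by what drift can imitate. Around a stable
reference, a rival explanation can add a little drift but cannot remove any.
The concealed directions then form the cone $\cK$, and the dual constraint on
the bias is an inequality. Once diffuse drift is present, it can be perturbed
in both directions. The cone becomes the subspace $\cN$, and the bias must
vanish. With pairs, only a translation stays concealed, and the Cram\'er--Rao
bound returns.

The quadratic score of \citet{zabolotnii2026} fits this scheme. The estimator
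$x-c(x^2-\sigma^2)$ has bias $-c\mu^2$, which has one sign. This is why
Corollary~\ref{cor:sides}(b) preserves the factor $\gtwo$ for one endpoint.

For Gamma(2) errors and a stable reference, Theorem~\ref{thm:stable} gives the
total width
\[
 \tfrac12\bigl\{1+(1+N/n)^{-1/2}\bigr\}
\]
relative to the first-order width $2\sigma\delta_n$. This is $0.854$ at $N=n$
and $0.75$ at $N=3n$, and it tends to $1/2$. The ratio $\sqrt{\gtwo}$ obtained
from exactly known moments is $0.775$. For the symmetric Beta(3,3) law,
$\gtwo=1$, whereas $\sigma^2=1/28$ and $I=40$. A long drifting reference
therefore gives the ratio $\sqrt{0.7}\approx0.837$. For uniform errors, and for
errors with finitely many values, $V_0=0$ and the ratio tends to zero.

\section{Limitations}\label{sec:limits}

Coverage is exact for every sample size, but the width statements are
first-order limits at a fixed error law. We give no rates for them, and a wide
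drift may require a very large ratio $N/n$. The set $C_n$ is defined by an
infinite-dimensional profile. We provide neither an efficient algorithm for it
nor a numerical study.

The lower bounds concern the coefficient of $\log(1/\alpha)$. At a fixed level,
the upper bounds give the same coefficient for $\log\log n$, but we do not
claim that it is optimal there. The lower bounds hold at every finite ratio
$N/n$. They do not exclude further gains from references that grow much faster
than the stream.

The drift is additive and leaves the shape of the error law unchanged. Changes
of scale and serially dependent errors are outside the model.

\section{Extensions}

Two cases remain open. For unbounded errors and a reference that really drifts,
with one reading per location, Theorem~\ref{thm:stable} gives a lower bound
that we have not matched. For Theorems~\ref{thm:drift} and~\ref{thm:pairs} we
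have not determined the optimal constant at finite $N/n$, which may depend on
the law of the drift.

\section{Conclusion}

Exact anytime-valid inference can use the shape information in a reference
sample without assuming that the reference is stable. The attainable width is
set by least variances of single-observation estimators: under one-signed bias
when the reference is in fact stable, and under zero bias when it drifts and
the errors are bounded. For many bounded laws the second of these is already
the inverse Fisher information. For the usual unbounded laws, two readings per
location suffice to reach it.

\appendix
\section{Proof of the locality lemma}\label{app:local}

We use two classical facts \citep[Chapter~I]{levin1964}. An entire quotient of
two entire functions of exponential type is again of exponential type. For such
a function $A\not\equiv0$, the indicator
$\limsup_{\rho\to\infty}\rho^{-1}\log|A(\rho e^{i\theta})|$ is continuous in
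$\theta$, and its maximum is the type. We may assume $h\neq0$, and we put
$A=L_h/L$.

\emph{Type zero.} Let $r=\max\supp P$, $F(z)=e^{-rz}L(z)$ and
$F_h(z)=e^{-rz}L_h(z)$. On the right half-plane, $|F|\leq1$ and
$|F_h|\leq\|h\|$, so $v=-\log|F|$ is nonnegative and superharmonic there. For
real $\rho>0$ and every $\eta>0$ we have
$F(\rho)\geq e^{-\eta\rho}P([r-\eta,r])$. Hence $v(\rho)=o(\rho)$.

Fix $|\theta|<\pi/2$, and let $\Delta$ be the disc with center
$\rho e^{i\theta}$ and radius $\rho\cos\theta/2$. For a constant $C$ depending
only on $\theta$, it lies in the disc with center $C\rho$ and radius $C\rho$.
The mean of $v$ over the larger disc is at most $v(C\rho)=o(\rho)$. Since
$v\geq0$ and the ratio of the areas is fixed, its mean over $\Delta$ is also
$o(\rho)$. The function $\log|A|=\log|F_h|+v$ is subharmonic, so
\[
 \log|A(\rho e^{i\theta})|\leq\log\|h\|+o(\rho).
\]
The same argument with $\min\supp P$ covers the left half-plane. By continuity
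the indicator is nonpositive everywhere, and $A$ has type zero. Equivalently,
if $A(-z)=\sum_ja_jz^j$, then
\begin{equation}\label{eq:coef}
 (j!\,|a_j|)^{1/j}\to0 .
\end{equation}

\emph{Locality.} The functions $B(\mu)=\E u(\eps+\mu)$ and
$B_h(\mu)=\E h(\eps)u(\eps+\mu)$ are integrable and compactly supported. If $U$
is the Laplace transform of $u$, then theirs are $U(z)L(-z)$ and $U(z)L_h(-z)$.
The second is $A(-z)$ times the first. Comparing Taylor coefficients gives
\[
 \int\mu^lB_h(\mu)\,d\mu
 =\sum_{j\leq l}a_j\frac{l!}{(l-j)!}\int\mu^{l-j}B(\mu)\,d\mu .
\]
Multiply by $\xi^{-l-1}$ and sum over $l\geq0$. For large $|\xi|$ the double
series converges absolutely by \eqref{eq:coef}, and
\[
 \int\frac{B_h(\mu)}{\xi-\mu}\,d\mu
 =\sum_{j\geq0}j!\,a_j\int\frac{B(\mu)}{(\xi-\mu)^{j+1}}\,d\mu .
\]
By \eqref{eq:coef}, the right side converges locally uniformly off the support
of the measure $B(\mu)\,d\mu$. The identity therefore holds on both open
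half-planes. Its right side is holomorphic across any open interval on which
$B$ vanishes almost everywhere. The Cauchy transform of $B_h$ thus has no jump
across that interval, and Stieltjes inversion gives $B_h=0$ almost everywhere
on it. \qed

\end{document}
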